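\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{Lower and Upper Bounds for the\\ Multiplicative Biclique Finding Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2008, Gillis and Glineur proposed a heuristic for the maximum edge biclique problem. It applies multiplicative updates to a rank-one nonnegative factorization problem while a penalty on the missing edges grows geometrically. Each iteration takes linear time, but the convergence of the method was left open.

We prove that this is not a nearly linear time algorithm. On Paley graphs with $n$ vertices per side, with fixed parameters and a uniformly random start, it needs more than $\sqrt n/(\log n)^2$ iterations, with high probability, to come close to any nonempty biclique. No other rule for the penalty, even an adaptive one, brings this number below $n^{1/3}/\log n$.

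We then show that the delay is at most polynomial. Assume exact arithmetic, fixed parameters, and a connected bipartite graph in which no vertex is adjacent to the whole opposite side. The algorithm converges to a possibly empty biclique from every positive start, and to a nonempty maximal biclique from almost every positive start. From a uniformly random start, it reaches a nonempty biclique in a polynomial expected number of iterations. Examples show that empty and non-maximal limits both occur.
\end{abstract}

\section{Introduction}

The \emph{maximum edge biclique problem} asks for a complete bipartite subgraph with as many edges as possible in a given bipartite graph. It is NP-hard \cite{Peet}. If $A\in\{0,1\}^{m\times n}$ is the biadjacency matrix and $N=\one_{m\times n}-A$, Gillis and Glineur \cite{GG08} showed that it is equivalent to
\begin{equation}\label{NF}
\min_{v\ge0,\;w\ge0}\ \|(A-dN)-vw^T\|_F^2
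\end{equation}
when the penalty $d$ is large. They derived a heuristic which alternates between $v$ and $w$ using multiplicative updates in the style of Lee and Seung \cite{LS}, and multiplies $d$ by a constant after each iteration. Their convergence results require a fixed penalty, and their conclusion points out that the heuristic has no convergence proof. They also report that it often tends to zero when the initial penalty is large.

What can be guaranteed for this algorithm, and at what cost? Its attraction is that an iteration takes $O(|E|)$ operations, where $E$ is the edge set. Moreover, \eqref{NF} becomes exact after logarithmically many increases of the penalty, so one might hope for a total of about $|E|\log|E|$ operations. We show that $|E|^{5/4-o(1)}$ operations can be necessary. We also show that, under mild assumptions on the graph, polynomially many suffice on average over the start.

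Section~\ref{sec:alg} describes the algorithm, our assumptions and earlier work. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:lim} proves convergence from every positive start and gives examples of bad limits. Section~\ref{sec:up} bounds the time needed to reach a nonempty biclique from a random start. Finally, Section~\ref{sec:max} shows that the limit is almost always maximal.

\section{The Biclique Finding Algorithm}\label{sec:alg}

\subsection{Description}

Algorithm 1 of \cite{GG08} has two parameters, $d_0>0$ and $\alpha>1$. Starting from positive vectors $z_0=v$ and $z_1=w$, it computes
\begin{equation}\label{alg}
z_{s+1}=z_{s-1}\circ\frac{[Az_s]}{[\,\|z_s\|_2^2\,z_{s-1}+d_sNz_s\,]}\quad(s\ge1),
\qquad d_{2k+1}=d_{2k+2}=d_0\alpha^k .
\end{equation}
Products and quotients are componentwise. Here and below, $A$ and $N$ are transposed when they act on a vector indexed by the rows. After $k$ iterations, $v=z_{2k}$ and $w=z_{2k+1}$. All computations are exact.

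We identify a biclique $(K,L)$ with the matrix $\one_K\one_L^T$, and call it \emph{nonempty} if this matrix is nonzero. The \emph{stopping time} $\tau$ is the first $k\ge1$ such that, after $k$ iterations,
\[
\sum_{i,j}\big|(vw^T-\one_K\one_L^T)_{ij}\big|\le\tfrac14\quad\text{for some nonempty biclique }(K,L).
\]
A \emph{random start} has independent entries, uniform on $(0,1]$.

Throughout the paper the graph is \emph{proper}: it is connected, and every vertex has a non-neighbor. (Non-neighbors are always taken on the opposite side.) We write $\nu=m+n$.

\subsection{Earlier Work}

For a fixed penalty, the relation between bicliques and the optimal or stationary points of \eqref{NF} is studied in \cite{GG08,GG14}, and the penalty thresholds have recently been sharpened in \cite{EG}. The convergence theorems for multiplicative updates in \cite{GG08,TH} concern a fixed matrix and keep the variables above a positive constant. We know of no earlier convergence proof or iteration bound for \eqref{alg}.

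When $d_s$ is large, \eqref{alg} resembles multiplicative weights in a game where both players have payoff matrix $A$. Such dynamics are known to avoid unstable equilibria from almost every start \cite{KPT,MPP}, and we borrow this idea. The pure convergence theorem of \cite{MPP} assumes distinct entries in each row and column, and it gives no time bound. In general, avoiding unstable points can take exponential time, even from a random start \cite{Du}; see \cite{Li} for a related lower bound. Our polynomial bound uses the fact that $A$ is binary. It also uses a second known idea, namely that alternating updates can preserve volume \cite{BGP}.

\subsection{Definitions and Notation}

Let
\[
x_s=\frac{z_s}{\|z_s\|_1},\qquad c_s=\|x_s\|_2^2\in[1/\nu,1],\qquad p_s=Ax_s,\qquad q_s=Nx_s=\one-p_s,
\]
\[
\mu_s=\|z_{s-1}\|_1\|z_s\|_1,\qquad P_s=x_{s-1}^Tp_s=x_s^Tp_{s-1},\qquad Q_s=1-P_s .
\]
Thus $\mu_s$ is the sum of the entries of the current matrix $vw^T$, and $Q_s$ is the fraction of this sum carried by non-edges. We also set
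\[
y_s=c_{s-1}\mu_sx_s,\qquad \lambda_s=\frac{d_s\mu_{s+1}}{\mu_s},\qquad
\xi_s(i)=\Big(1+\frac{d_sq_s(i)}{c_s\mu_sx_{s-1}(i)}\Big)^{-1}\in(0,1).
\]
Then \eqref{alg} gives
\begin{equation}\label{upd}
y_{s+1}(i)=\xi_s(i)p_s(i),\qquad
x_{s+1}(i)=x_{s-1}(i)\,\frac{(1-\xi_s(i))\,p_s(i)}{\lambda_s\,q_s(i)} .
\end{equation}
Multiplying the second identity by $\lambda_sq_s(i)$ and summing, we get
\begin{equation}\label{lam}
\lambda_sQ_{s+1}=\sum_i(1-\xi_s(i))\,x_{s-1}(i)p_s(i)\le P_s .
\end{equation}
For $s\ge2$, the entries of $y_s$ are less than one, and
\begin{equation}\label{basic}
\begin{gathered}
\|y_s\|_1\le\mu_s\le\nu\|y_s\|_1\le\nu^2,\qquad
\mu_{s+1}Q_{s+1}\le\nu^2/d_s,\\
\xi_s(i)\le2\max\big(y_{s+1}(i),\,\nu^2/d_s\big).
\end{gathered}
\end{equation}
The last bound holds because $p_s(i)\ge\frac12$ or $q_s(i)\ge\frac12$. After $k\ge1$ iterations,
\begin{equation}\label{prod}
vw^T=\frac{\|y_{2k}\|_1}{\|y_{2k}\|_2^2}\;y_{2k}\,y_{2k+1}^T .
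\end{equation}
Finally, the \emph{state} $\omega_s\in\mathbb R^\nu$ is the vector, indexed by the vertices, of the logarithms of the entries of $z_{s-1}$ and $z_s$.

\begin{lemma}\label{jac}
The map $\omega_s\mapsto\omega_{s+1}$ is smooth, injective and $5$-Lipschitz for $\|\cdot\|_\infty$. Its Jacobian determinant is $\prod_i(1-\xi_s(i))>0$.
\end{lemma}
\begin{proof}
The map keeps $z_s$ and applies to each entry of $z_{s-1}$ a function $z\mapsto az/(bz+c)$, where $a,b,c>0$ depend only on $z_s$. This function is increasing, and its derivative in logarithmic coordinates is $1-\xi_s(i)$. The numerator and denominator in \eqref{alg} are polynomials with nonnegative coefficients, of degrees two and three, which gives the Lipschitz constant.
\end{proof}

\section{How Slow Can the Algorithm Be?}\label{sec:low}

Let $n\ge7$ be a prime with $n\equiv3\pmod 4$. The bipartite \emph{Paley graph} has $A_{ij}=1$ exactly when $i-j$ is a nonzero square modulo $n$. This circulant matrix has density $\bar p=\frac{n-1}{2n}$ and satisfies the classical identity $AA^T=\frac{n+1}4I+\frac{n-3}4\one_{n\times n}$ \cite{Pal}. Hence the graph is proper and
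\begin{equation}\label{spec}
\|A-\bar p\,\one_{n\times n}\|_2\le\sqrt n .
\end{equation}

\begin{theorem}\label{th:low}
Run \eqref{alg} on the Paley graph from a random start. As $n\to\infty$, each of the following holds with probability $1-O(n^{-2})$.
\begin{itemize}
\item[(a)] For fixed $d_0$ and $\alpha$, we have $\tau>\sqrt n/(\log n)^2$. For every $k\le\sqrt n/(\log n)^2$, the entries of $vw^T$ after $k$ iterations sum to at most $n^2(2/d_0)^{2k}\alpha^{-k(k-1)}$.
\item[(b)] We have $\tau>n^{1/3}/\log n$ simultaneously for all sequences of positive penalties $d_1,d_2,\dots$, including those which depend on the start.
\end{itemize}
\end{theorem}

The idea is that all vertices see almost the same value $p_s(i)$ for a long time, so that none of them gains an advantage. We first reduce the effect of the penalty to one bounded parameter per step. Let $\bar q=1-\bar p$, $\hat z_0=z_0$ and $\hat z_1=z_1$. By \eqref{alg}, the vectors defined by
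\begin{equation}\label{hat}
\hat z_{s+1}(i)=\frac{\hat z_{s-1}(i)\,p_s(i)/\bar p}{\sigma_s\hat z_{s-1}(i)+(1-\sigma_s)(1-p_s(i))/\bar q},
\qquad p_s=\frac{A\hat z_s}{\|\hat z_s\|_1},
\end{equation}
are positive multiples of the $z_s$, provided that $\sigma_s\in(0,1)$ is given by
\begin{equation}\label{sig}
\frac{\sigma_s}{1-\sigma_s}=\frac{c_s\mu_s}{\bar q\,d_s\|\hat z_{s-1}\|_1}.
\end{equation}
In the next lemma, the $\sigma_s$ are free parameters.

\begin{lemma}\label{conc}
Let $1\le J\le S\le\sqrt n$ be integers and let $\Delta=C(\log n)\sqrt{J/n}$, where $C$ is a large absolute constant. Suppose that $S\Delta\to0$. With probability $1-O(n^{-2})$, the following holds for all sequences $\sigma_1,\dots,\sigma_S\in[0,1)$ such that $\sigma_s<n^{-10}$ for $s>J$: the solution of \eqref{hat} satisfies
\[
\|p_s-\bar p\,\one\|_\infty\le2\Delta\quad\text{and}\quad\|\hat z_s\|_1\ge n/8\qquad(0\le s\le S).
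\]
\end{lemma}
\begin{proof}
\emph{(1) Truncation.} For $a\in\mathbb R^n$, let $f(a)_j=\exp(\min(a_j,1))$ and
\[
\pi(a)=\frac{(A-\bar p\,\one_{n\times n})f(a)}{\max(\|f(a)\|_1,\,n/8)} .
\]
Since $\|f(a)\|_2\le e\sqrt n$, the map $a\mapsto f(a)/\max(\|f(a)\|_1,n/8)$ is $O(1/n)$-Lipschitz for the Euclidean norm. By \eqref{spec}, $\pi$ is $O(n^{-1/2})$-Lipschitz. Its entries sum to zero.

For real $a$ and $r$, let $\tilde r$ be the point of $[-\frac14,\frac14]$ nearest to $r$, and put
\[
\psi_\sigma(a,r)=a+\log(1+\tilde r/\bar p)-\log\big(\sigma e^a+(1-\sigma)(1-\tilde r/\bar q)\big).
\]
Uniformly in $\sigma\in[0,1]$, this function is $1$-Lipschitz in $a$ and $O(1)$-Lipschitz in $r$. Moreover, $\psi_\sigma(a,0)$ lies between $a$ and $0$. Consider the recursion
\begin{equation}\label{trunc}
a_{s+1}(i)=\psi_{\sigma_s}\big(a_{s-1}(i),\pi(a_s)_i\big),
\end{equation}
started from $a_s=\log\max(z_s,n^{-3})$ for $s=0,1$. As long as no truncation is active, $a_s=\log\hat z_s$. Two solutions with the same parameters satisfy
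\begin{equation}\label{lip}
\|a_{s+1}-a'_{s+1}\|_2\le\|a_{s-1}-a'_{s-1}\|_2+O(n^{-1/2})\|a_s-a'_s\|_2 .
\end{equation}
Hence $a_s$ is an $O(1)$-Lipschitz function of $(a_0,a_1)$ for $s\le\sqrt n$.

\emph{(2) A fixed sequence.} Write each entry of the start as $\Phi(g)$, where $g$ is standard Gaussian and $\Phi$ is its distribution function. Since $\Phi'(g)/\Phi(g)\le1+\max(-g,0)$, the function $\log\max(\Phi(g),n^{-3})$ is $O(\sqrt{\log n})$-Lipschitz. So $\pi(a_s)_i$ is an $O(\sqrt{(\log n)/n})$-Lipschitz function of a standard Gaussian vector. Its mean does not depend on $i$, by cyclic symmetry, and is therefore zero.

A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\Delta$ with probability at most $2\exp(-\Delta^2/2\Lambda^2)$ \cite[Theorem 5.6]{BLM}. Thus
\[
\Pr\big(|\pi(a_s)_i|>\Delta\big)\le2n^{-\Omega(C^2J)} .
\]

\emph{(3) A grid of sequences.} At most $n^{10J}$ of the allowed sequences consist of multiples of $n^{-10}$. For $C$ large, with probability $1-O(n^{-2})$, all of them satisfy $\|\pi(a_s)\|_\infty\le\Delta$ for all $s\le S$. With probability $1-O(n^{-2})$, the entries of the start are also at least $n^{-3}$, and $\|z_0\|_1,\|z_1\|_1\ge n/3$.

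Assume these events. By the properties of $\psi_\sigma$, for a grid sequence each $a_s(i)$ is at most $O(S\Delta)$ and at least its initial value minus $O(S\Delta)$. So $e^{a_s(i)}$ lies between half its initial value and $2$.

\emph{(4) All sequences.} Round an allowed sequence down to the grid. Along the grid solution, $|\partial\psi_\sigma/\partial\sigma|=O(n^3)$ for all $\sigma\in[0,1]$. The two solutions therefore satisfy \eqref{lip} with an additional term $O(n^{-6.5})$, and they stay within $O(n^{-6})$ of each other. For the unrounded sequence we get $a_s(i)<1$, $\|f(a_s)\|_1>n/8$ and $\|\pi(a_s)\|_\infty\le2\Delta<\frac14$. No truncation is active, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
For (b), take $J=S=2\lfloor n^{1/3}/\log n\rfloor+1$. Then $S\Delta=O((\log n)^{-1/2})$, and Lemma~\ref{conc} covers every sequence of parameters.

For (a), take $S=2\lfloor\sqrt n/(\log n)^2\rfloor+1$, and $J=O(\log n)$ such that $d_s\ge n^{13}$ for $s>J$. Again $S\Delta=O((\log n)^{-1/2})$. If $s>J$ and $\|\hat z_{s-1}\|_1\ge n/8$, then \eqref{sig} and \eqref{basic} give $\sigma_s<n^{-10}$. By induction on $s$, Lemma~\ref{conc} applies to the parameters of the actual run.

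In both cases $Q_s=\frac12+o(1)$ for all $s\le S$, whereas the stopping condition implies $Q_s\le\frac13$. Finally, \eqref{lam} gives $\mu_{s+1}\le2\mu_s/d_s$ for $s<S$. Together with $\mu_1\le n^2$, this proves the last claim of (a).
\end{proof}

\section{Limit Points}\label{sec:lim}

From now on the penalties are those of \eqref{alg}. Convergence rests on the fact that, once the penalty is large, a vertex with a noticeable weight is never lost.

\begin{lemma}\label{lock}
There is an absolute constant $C_0$ with the following property. Let $0<\rho\le\frac12$, $s\ge3$ and $d_{s-1}\ge(\alpha\nu/\rho)^{C_0}$. If $y_s(i)\ge\rho$, then $y_{s+2k}(i)\ge1-\rho$ for all $k\ge1$. Moreover, $y_{s+1}(j)\ge\rho^2/(4\alpha\nu^5)$ for some $j$.
\end{lemma}
\begin{proof}
Let $d=d_{s-1}$, so that $d\le d_s\le d_{s+1}=\alpha d$. We write $\Theta$ for any quantity bounded by a fixed power of $\alpha\nu/\rho$. By \eqref{basic},
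\[
\mu_s\ge\rho,\qquad x_s(i)\ge\rho/\nu^2,\qquad Q_s\le\nu^2/(d\rho).
\]
In particular, $q_{s-1}(i)\le Q_s/x_s(i)\le\Theta/d$.

Choose $j$ with $x_{s-1}(j)\ge1/\nu$. Then $q_s(j)\le\nu Q_s\le\nu^3/(d\rho)\le\frac12$, and \eqref{upd} gives $y_{s+1}(j)\ge\frac12(1+\alpha\nu^5/\rho^2)^{-1}$. This proves the second claim. It also shows that $\mu_{s+1}\ge1/\Theta$ and $\lambda_s\ge d/\Theta$.

Every non-neighbor $j'$ of $i$ has $q_s(j')\ge x_s(i)$. Summing the second identity of \eqref{upd} over these vertices yields
\[
q_{s+1}(i)\le\frac{q_{s-1}(i)}{\lambda_sx_s(i)}\le\frac{\Theta}{d^2}.
\]
Hence $y_{s+2}(i)=\xi_{s+1}(i)p_{s+1}(i)\ge1-\Theta/d\ge1-\rho$. Since $1-\rho\ge\rho$, the argument can be repeated.
\end{proof}

\begin{theorem}\label{th:conv}
On a proper graph, $vw^T$ converges to a possibly empty biclique from every positive start.
\end{theorem}
\begin{proof}
Call a vertex \emph{selected} if $\limsup y_s(i)>0$. Lemma~\ref{lock}, applied with arbitrarily small $\rho$, shows that $y_s(i)\to1$ for a selected vertex. It also shows that the opposite side then contains a selected vertex.

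If no vertex is selected, $\mu_s\to0$ by \eqref{basic}. Otherwise, \eqref{prod} gives $vw^T\to\one_K\one_L^T$, where $K$ and $L$ are the selected rows and columns. This is a biclique because $\mu_sQ_s\to0$.
\end{proof}

The next two examples, valid for all $d_0$ and $\alpha$, show that neither nonemptiness nor maximality can be guaranteed for every start.

\begin{example}
On a regular proper graph, start from the all-ones vectors. Then $x_s$ stays uniform and $Q_s$ is a positive constant. Since $\mu_sQ_s\to0$, the limit is empty.
\end{example}

\begin{example}\label{ex2}
Consider the hexagon and the starts
\[
A=\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad
v=\begin{pmatrix}1\\t+\epsilon\\\epsilon\end{pmatrix},\qquad
w=\begin{pmatrix}1\\1-t+\epsilon\\\epsilon\end{pmatrix},\qquad t\in[0,1].
\]
For $\epsilon=0$, all denominators in \eqref{alg} stay positive, and $y_s=1$ on row 1 and column 1 for $s\ge2$. The same holds on column 2 if $t=0$, and on row 2 if $t=1$. By continuity and Lemma~\ref{lock}, these vertices are selected for some $\epsilon>0$ which does not depend on $t$.

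By Lemma~\ref{lock} again, being selected is an open condition on the start. The values of $t$ which select row 2 and those which select column 2 thus form two nonempty open subsets of $[0,1]$. They are disjoint because $A_{22}=0$, so some $t$ lies in neither. Its limit is the single edge $(1,1)$, which is not maximal.
\end{example}

\section{How Many Iterations Suffice?}\label{sec:up}

\begin{theorem}\label{th:up}
For all $d_0>0$ and $\alpha>1$ there is a constant $C$ such that, on every proper graph, a random start satisfies
\[
\Pr(\tau>h^C)\le e^{-h}\qquad\text{for all integers }h\ge\nu .
\]
In particular, the expectation of $\tau$ is polynomial in $\nu$. Moreover, the limit is nonempty for almost every positive start.
\end{theorem}

A run which keeps weight on the non-edges for a long time must be almost motionless during a long interval. We show that the states from which this happens have exponentially small volume, and then return to the start with Lemma~\ref{jac}.

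\subsection{Parameters}

By increasing $C$, we may assume that $h$ exceeds a constant depending on $d_0$ and $\alpha$. We write $O^*(a)$ for a quantity of size at most $h^{O(1)}a$. Set
\[
\kappa=(11h^2)^{-12},\qquad\rho=h^{-4},\qquad\epsilon_s=\frac{2\nu^2}{\kappa d_s}.
\]
Choose $s_0=O(\log h)$ such that $\sum_{s\ge s_0}\epsilon_s\le\frac1{10}$, and such that Lemma~\ref{lock} applies for $s\ge s_0$ with both thresholds $\rho$ and $\rho^2/(4\alpha\nu^5)$.

We use four more powers of $h$,
\[
\ell\ll1/\eta\ll W\ll T .
\]
Their integer exponents are chosen in this order, each sufficiently large. The exponents hidden in $O^*$ depend only on $d_0$ and $\alpha$, and not on these choices.

We consider only starts with $\|\omega_1\|_\infty\le2h$. For $s<s_0$, Lemma~\ref{jac} gives $\|\omega_{s+1}\|_\infty\le5\|\omega_s\|_\infty+O(\log h)$. Therefore
\begin{equation}\label{init}
\|\omega_s\|_\infty=O^*(1)\quad\text{and}\quad1-\xi_s(i)\ge e^{-O^*(1)}\qquad(s\le s_0).
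\end{equation}
A run is called \emph{undecided} if $Q_s\ge\kappa$ for all $s_0\le s\le T$.

\subsection{Undecided Runs}

The first lemma is a variant of the classical increase of mean fitness in selection dynamics. Let
\[
R_s=\frac{P_s}{Q_s},\qquad G_s=\sum_ix_{s-1}(i)\frac{(p_s(i)-P_s)^2}{P_s^2\,q_s(i)} .
\]

\begin{lemma}\label{prog}
If $s\ge s_0$ and $Q_{s+1}\ge\kappa$, then $\xi_s(i)\le\epsilon_s$ for all $i$, and
\[
\lambda_s=\frac{P_s}{Q_{s+1}}e^{O(\epsilon_s)},\qquad
R_{s+1}=R_s\Big(1+\frac{G_s}{Q_s}\Big)e^{O(\epsilon_s)},
\]
\[
\|x_{s+1}-x_{s-1}\|_1=O\big(\sqrt{G_s/\kappa}+\epsilon_s\big).
\]
\end{lemma}
\begin{proof}
The bound on $\xi_s$ follows from \eqref{basic}, and the formula for $\lambda_s$ from \eqref{lam}. Drop the index $s$ and write $x=x_{s-1}$. Let $\tilde x_i=x_ip_i/(\tilde\lambda q_i)$, where $\tilde\lambda$ makes the sum equal to one. Then $x_{s+1}(i)=\tilde x_ie^{O(\epsilon_s)}$.

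Expanding the square in $G$ gives $\tilde\lambda+1=\sum_ix_i/q_i=1/Q+R^2G$. Hence $\tilde Q=\tilde x^Tq=P/\tilde\lambda$ satisfies $1/\tilde Q-1=R(1+G/Q)$, which proves the formula for $R_{s+1}$. By the Cauchy--Schwarz inequality,
\[
\Big\|\frac{\tilde\lambda}{R}\tilde x-x\Big\|_1=\sum_i\frac{x_i|p_i-P|}{Pq_i}\le\sqrt{G(\tilde\lambda+1)} .
\]
The distance $\|\tilde x-x\|_1$ is at most twice this, and $\tilde\lambda\le1/\tilde Q=O(1/\kappa)$.
\end{proof}

With \eqref{init}, this shows that $P_s\ge e^{-O^*(1)}$ as long as $Q_{s_0},\dots,Q_s\ge\kappa$. For an undecided run we also have $R_T\le1/\kappa$, so that
\begin{equation}\label{budget}
|\log\lambda_s|=O^*(1)\quad(s_0\le s<T),\qquad\sum_{s=s_0}^{T-1}\log(1+G_s)=O^*(1).
\end{equation}

Lemma~\ref{jac} alone allows $\|\omega_T\|_\infty$ to be exponential in $T$, which is too large for a volume argument. The next lemma improves on this. An edge limits how fast a weight can fall, and a non-edge limits how fast it can rise.

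\begin{lemma}\label{depth}
An undecided run satisfies $\|\omega_s\|_\infty\le e^{h^2}$ for all $s\le T$.
\end{lemma}
\begin{proof}
Let $\Lambda=O^*(1)$ bound $1+|\log\lambda_s|$ for $s_0\le s<T$. Let $b_s(i)$ be $\Lambda-\log x_s(i)$ or $\Lambda-\log x_{s-1}(i)$, according to the side of $i$. For $i$ and $j$ on opposite sides, \eqref{upd} gives
\begin{align}
b_{s+1}(i)&\le b_s(i)+b_s(j)&&\text{if $i$ and $j$ are adjacent},\label{fw}\\
b_s(i)&\le b_{s+1}(i)+b_s(j)&&\text{otherwise}.\label{bw}
\end{align}
Call an edge \emph{$B$-bounded} on a time interval if $b_s\le B$ at both its ends throughout that interval. Since $P_s\ge e^{-O^*(1)}$, and by \eqref{fw}, each interval $[s,s+1]\subseteq[s_0,T]$ has an $O^*(1)$-bounded edge.

Suppose that $(i,j)$ is $B$-bounded on $[t_0,t_1]$ and that $(i',j')$ is $B$-bounded on $[t_1,t_2]$, where $i$ and $i'$ are rows. We claim that one of the two edges is $(T+1)^2B$-bounded on $[t_0,t_2]$.
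\begin{itemize}
\item If $i$ is adjacent to $j'$, then \eqref{fw} gives $b_s(i)\le(T+1)B$ on $[t_1,t_2]$. Applying \eqref{fw} to $j$ and $i$ then gives $b_s(j)\le(T+1)^2B$ there. The case where $j$ is adjacent to $i'$ is symmetric.
\item Otherwise, \eqref{bw} gives $b_s(i'),b_s(j')\le(T+1)B$ on $[t_0,t_1]$.
\end{itemize}
Merging intervals in pairs, we obtain an edge which is $O^*((T+1)^{2\lceil\log_2T\rceil})$-bounded on $[s_0,T]$. The graph is connected, so \eqref{fw} and \eqref{init} extend this bound to all vertices, with an extra factor $(T+1)^\nu$.

Finally, $\|z_{s+1}\|_1/\|z_{s-1}\|_1=\lambda_s/d_s$, so $|\log\|z_s\|_1|=O^*(T^2)$. As $\log T=O(\log h)$ and $\nu\le h$, the result follows for large $h$.
\end{proof}

An odd time $t$ is called \emph{calm} if $[t-W,t+W]\subseteq[T/2,T-1]$, if $P_t\ge1/(4\nu)$, and if every $x_s$ with $|s-t|\le W$ is within $\ell_1$-distance $\eta^2$ of $x_{t-1}$ or $x_t$, according to its parity.

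\begin{lemma}\label{calm}
Every undecided run has a calm time.
\end{lemma}
\begin{proof}
There are $\Omega(T/W)$ disjoint intervals of the required form. By \eqref{budget}, $G_s=O^*(W/T)\le\eta^2$ throughout one of them. There, $\epsilon_s\le e^{-W}$. By Lemma~\ref{prog}, the total movement in this interval is $O^*(W^{3/2}T^{-1/2}+We^{-W})\le\eta^2$.

Suppose that its center $t$ has $P_t<1/(4\nu)$. Then $P_{t+1}\le2P_t$ by Lemma~\ref{prog}. Take $i$ with $x_{t-1}(i)\ge1/\nu$. From $G_t\le\eta^2$ we get $p_t(i)\ge P_t/2$, so $i$ has a neighbor $j$ with $x_t(j)\ge P_t/(2\nu)$. Also $p_{t+1}(j)\ge x_{t+1}(i)\ge1/\nu-\eta^2$. Hence
\[
G_{t+1}\ge\frac{P_t}{2\nu}\cdot\frac{(3\nu)^{-2}}{4P_t^2}\ge\frac1{18\nu^2}>\eta^2,
\]
which is a contradiction.
\end{proof}

\subsection{Instability of Calm States}

\begin{lemma}\label{inst}
Let $t$ be a calm time of an undecided run. There is a row $i$, depending only on $\omega_t$, with the following property. If $t$ is also calm for an undecided run with state $\omega'_t=\omega_t+\theta e_i$, and if $|\theta|\le\eta$, then $|\theta|\le e^{-\ell/h}$.
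\end{lemma}
\begin{proof}
Write $P=P_t$ and $Q=Q_t$, both of which are at least $h^{-O(1)}$. Let $p$ be $Ax_t$ on the rows and $A^Tx_{t-1}$ on the columns. The row $i$ is chosen in step (3), and the first two steps hold for any choice.

\emph{(1) Neutral vertices.} For $|s-t|<W$, both runs have $p_s(j)=p(j)+O(\eta)$ and $\lambda_s=(P/Q)(1+O^*(\eta))$. Call a vertex $j$ \emph{neutral} if $|p(j)-P|\le\sqrt\eta$.

The derivative of $\log(r/(1-r))$ is at least $4$. By \eqref{upd}, each update of a non-neutral vertex in this interval changes $\log x(j)$ by at least $\sqrt\eta$, always in the same direction. The weights are at most one at both ends of the interval. So, for $|s-t|\le W/2$, the non-neutral weights of both runs are at most
\[
\zeta=e^{-\sqrt\eta\,W/5}\le e^{-\ell}.
\]
We also have $\epsilon_s\le\zeta$.

\emph{(2) Linearization.} Restrict all vectors and matrices to the neutral vertices. Let $u_s=\sqrt{x_s}$ entrywise, $a=u_{t-1}$ and $b=u_t$. By \eqref{upd}, for $t\le s<t+\ell$ both runs satisfy
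\[
u_{s+1}=\frac{u_{s-1}\circ g(u_s)}{\|u_{s-1}\circ g(u_s)\|_2}+O^*(\zeta),\qquad
g(u)_j=\Big(\frac QP\cdot\frac{(A(u\circ u))_j}{1-(A(u\circ u))_j}\Big)^{1/2}.
\]
Consider an update of the rows. Both runs lie in a Euclidean ball of radius $O(\eta)$ around $(a,b)$. On this ball $g=\one+O^*(\sqrt\eta)$, and the derivative of the displayed map is within $O^*(\sqrt\eta)$ of
\[
(\delta,\delta')\mapsto(I-aa^T)\Big(\delta+\frac{\diag(a)\,A\,\diag(b)}{PQ}\,\delta'\Big).
\]
Let $\delta_s=u'_s-u_s$. The vectors $u_s$ and $u'_s$ have norm $1-O^*(\zeta)$, so $a^T\delta_{s-1}=O(\eta)\|\delta_{s-1}\|_2+O^*(\zeta)$. Neutrality of the columns gives $a^T\diag(a)A\,\diag(b)=Pb^T+O^*(\sqrt\eta)$. The same computation applies to an update of the columns. Define
\[
B=\frac{\diag(a)\,(A-P\one\one^T)\,\diag(b)}{PQ},\qquad
\mathcal B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad
\mathcal J=\begin{pmatrix}0&I\\I&\mathcal B\end{pmatrix}.
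\]
Extend each $\delta_s$ by zero on the opposite side and put $Z_s=(\delta_{s-1},\delta_s)$. We have shown that $a^TB=O^*(\sqrt\eta)$ and
\begin{equation}\label{lin}
Z_{s+1}=\mathcal JZ_s+O^*(\sqrt\eta\,\|Z_s\|_2+\zeta).
\end{equation}

\emph{(3) Growth.} Since $A$ is binary, the sum of $x_{t-1}(j)x_t(k)(A_{jk}-P)^2$ over all rows and columns is $PQ^2+QP^2=PQ$. Hence $\|B\|_F^2=1/(PQ)-O^*(\zeta)\ge3$, and $\beta=\|B\|_2$ satisfies $h^{-1/2}\le\beta=O^*(1)$.

Let $f$ be a unit eigenvector of $\mathcal B$ for the eigenvalue $\beta$. The symmetric matrix $\mathcal J$ has norm
\[
\gamma=\tfrac12\big(\beta+\sqrt{\beta^2+4}\big)\ge1+\beta/2,
\]
and $(f,\gamma f)$ is an eigenvector for $\gamma$. The row part of $f$ has norm $1/\sqrt2$, so we can choose a row $i$ with $|f_i|\ge(2\nu)^{-1/2}$. The equation $\beta f=\mathcal Bf$ gives $a_i\ge h^{-O(1)}$ and $a^Tf=O^*(\sqrt\eta)$.

For this choice, $\delta_t=0$ and $\delta_{t-1}=\frac\theta2(a_ie_i-a_i^2a)+O(\theta^2)$. So $\|Z_t\|_2=O(|\theta|)$, and the component of $Z_t$ along $(f,\gamma f)$ has length at least $h^{-O(1)}|\theta|$.

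Since $\ell\sqrt\eta$ is a sufficiently small power of $h$, \eqref{lin} gives $\|Z_{t+k}\|_2=\gamma^kO^*(|\theta|+\ell\zeta)$ for $k\le\ell$. Summing the errors in \eqref{lin}, we obtain
\[
2\ge\|Z_{t+\ell}\|_2\ge\gamma^\ell\Big(h^{-O(1)}|\theta|-O^*(\ell\sqrt\eta\,|\theta|+\ell\zeta)\Big).
\]
Therefore $|\theta|=O^*(\gamma^{-\ell}+\ell\zeta)\le e^{-\ell/h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

\emph{(1) Undecided runs are rare.} Fix $t$ and $i$. Consider the states $\omega_t$ of the undecided runs for which $t$ is calm and Lemma~\ref{inst} provides the row $i$. By Lemma~\ref{depth}, they lie in a cube of side $2e^{h^2}$. By Lemma~\ref{inst}, they meet every segment of length $\eta$ parallel to $e_i$ in a set of diameter at most $e^{-\ell/h}$. By Fubini's theorem, their volume is at most $\exp(O(h^3)-\ell/h)$.

The map $\omega_1\mapsto\omega_t$ is injective. On these runs its Jacobian determinant is at least $e^{-O^*(1)}$, by \eqref{init} and Lemma~\ref{prog}. Summing over $t$ and $i$ and using Lemma~\ref{calm}, the undecided starts $\omega_1\in[-2h,2h]^\nu$ have volume at most
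\begin{equation}\label{vol}
T\nu\exp\big(O^*(1)-\ell/h\big)\le\tfrac12e^{-h}.
\end{equation}

\emph{(2) Every other run selects a vertex by time $2T$.} Let $s_1\in[s_0,T]$ be the first time with $Q_{s_1}<\kappa$. Suppose that $y_s(i)<\rho$ for all $i$ and all $s_0\le s\le2T$. For $s_0\le s<2T$, \eqref{basic} gives $\xi_s(i)\le\frac12$. By \eqref{upd} and Jensen's inequality, $\lambda_s\ge R_s/2$.

When $Q_s\le\frac12$, it follows that $\lambda_s\ge1/(4Q_s)$. Then \eqref{lam} and \eqref{upd} give $Q_{s+1}\le4Q_s$ and, for every non-edge,
\[
x_{s+1}(i)\,x_s(j)\le4Q_s\,x_{s-1}(i).
\]
Now let $Q_s\le\kappa$ and $r=x_{s+1}(i)x_{s+2}(j)$. The last inequality and $x_{s-1}(i)x_s(j)\le Q_s$ give $r\le4Q_s^2/x_s(j)^2$. The same inequality at time $s+1$ gives $r\le16Q_sx_s(j)$. Hence $r^3\le1024\,Q_s^4$. Summing over the non-edges,
\[
Q_{s+2}\le11h^2Q_s^{4/3}\le Q_s^{5/4}.
\]
So $\lambda_s\ge1$ for $s_1\le s<2T$, and $\log\lambda_{2T-1}=\Omega((5/4)^{T/2})$. For $s_0\le s<s_1$ we have $\lambda_s\ge P_s/2\ge e^{-O^*(1)}$. Consequently
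\[
\log\mu_{2T}=\log\mu_{s_0}+\sum_{s=s_0}^{2T-1}\log\frac{\lambda_s}{d_s}\ge\Omega\big((5/4)^{T/2}\big)-O^*(T^2),
\]
which contradicts $\mu_{2T}\le\nu^2$.

\emph{(3) Stopping.} By step (2) and Lemma~\ref{lock}, from time $2T+3$ on, each side has a vertex with $y_s(i)\ge1-\rho$. In particular, the limit is nonempty. By the same lemma, each vertex has at most one time $s\ge s_0$ with $\rho\le y_s(i)<1-\rho$.

In one of the next $\nu+1$ iterations, $y_{2k}$ and $y_{2k+1}$ are therefore entrywise within $\rho$ of $\one_K$ and $\one_L$, for nonempty sets $K$ and $L$. By \eqref{prod}, the absolute values of the entries of $vw^T-\one_K\one_L^T$ then sum to $O(\nu^3\rho)\le\frac14$. The pair $(K,L)$ is a biclique, because the non-edges carry a total of at most $\nu^2/d_{2k}<\frac12$. Thus $\tau\le T+\nu+O(1)$.

For a random start, $\omega_1$ has density at most one, and it lies outside $[-2h,2h]^\nu$ with probability at most $\nu e^{-2h}\le\frac12e^{-h}$. With \eqref{vol}, this proves the tail bound. Letting $h\to\infty$ in \eqref{vol} shows that the starts with an empty limit form a null set. \qed

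\begin{remark}
On a proper graph, convergence to zero thus has probability zero in exact arithmetic. However, Theorem~\ref{th:low}(a) shows that $vw^T$ can fall to $\exp(-\Omega(n/(\log n)^4))$ before it recovers. With a fixed iteration limit or in floating point arithmetic, such a run looks like the failures reported in \cite{GG08}.
\end{remark}

\section{Maximality of the Limit}\label{sec:max}

In Example~\ref{ex2}, a row and a column keep each other out of the biclique forever. We show that every such tie is unstable.

\begin{theorem}\label{th:max}
On a proper graph, for almost every positive start, $vw^T$ converges to a nonempty maximal biclique.
\end{theorem}
\begin{proof}
By Theorems~\ref{th:conv} and~\ref{th:up}, it suffices to show that the starts with a given nonempty, non-maximal limit $(K,L)$ form a null set. In this proof, constants may depend on the graph.

Let $D$ be the set of vertices having a non-neighbor in $K\cup L$. Let $U$ be the set of vertices outside $K\cup L\cup D$, which is nonempty because $(K,L)$ is not maximal. The first identity of \eqref{upd} can be written as
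\begin{equation}\label{yrec}
y_{s+1}(i)=\frac{p_s(i)}{1+\chi_s(i)},\qquad
\chi_s(i)=\frac{d_s\Gamma_s\,(Ny_s)_i}{y_{s-1}(i)},\qquad
\Gamma_s=\frac{\|y_{s-1}\|_2^2}{\|y_{s-1}\|_1\|y_s\|_2^2}.
\end{equation}

\emph{(1) Rates of decay.} Consider a run with limit $(K,L)$. Then $\Gamma_s$ has a positive limit. Lemma~\ref{lock}, with $\rho=\alpha\nu d_{s-1}^{-1/C_0}$, shows that eventually $y_s\le e^{-cs}$ outside $K\cup L$, where $c>0$ does not depend on the run.

By \eqref{yrec}, the quantity $d_sy_{s+1}(i)/y_{s-1}(i)$ is bounded for $i\in D$ and tends to infinity for $i\notin D$. This has two consequences. First,
\begin{equation}\label{quad}
|\log y_s(i)|=O(s^2)\qquad(i\in U).
\end{equation}
Second, the weights in $D$ decay faster than any exponential relative to the other weights.

Every $i\in U$ has a non-neighbor in $U$. Otherwise $d_s(Ny_s)_i\to0$, and \eqref{yrec} would give $y_{s+1}(i)/y_{s-1}(i)\to\infty$. In particular, the set $K'$ of rows in $U$ is nonempty.

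For odd $t$, let $S_t$ be the set of states $\omega_t$ of the runs with limit $(K,L)$ such that, for all $s\ge t-1$,
\[
y_s\ge\tfrac12\ \text{on }K\cup L,\qquad y_s\le e^{-cs}\ \text{on }U,\qquad
\frac{y_s(j)}{y_s(i)}\le\frac{e^{-cs}}{(5\alpha)^s}\quad(j\in D,\ i\notin D).
\]
Every run with limit $(K,L)$ has $\omega_t\in S_t$ for all large odd $t$. By Lemma~\ref{jac}, preimages of null sets are null. It is thus enough to prove that $S_t$ is null for large $t$.

\emph{(2) Comparison of two runs.} Suppose that $\omega_t$ and $\omega_t+\theta\one_{K'}$ both belong to $S_t$, with $|\theta|\le1$. Let $\delta_s=\log y'_s-\log y_s$. The right-hand side of \eqref{yrec} is unchanged when $y_{s-1}$ is rescaled, so we may take $\delta_{t-1}=\theta\one_{K'}$. The formula $y_s=z_s\|z_{s-1}\|_2^2/\|z_{s-1}\|_1$ gives $\|\delta_t\|_\infty=O(e^{-ct}|\theta|)$. With Lemma~\ref{jac}, it also gives $\|\delta_s\|_\infty=O(5^{s-t}|\theta|)$ for $s\ge t$.

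If $i\in K\cup L$, all non-neighbors of $i$ are in $D$. So $q_s(i)$ and $\chi_s(i)$ are $O(5^{-s}e^{-cs})$ in both runs, and their logarithms differ by $O(5^s|\theta|)$. Hence $\delta_{s+1}(i)=O(e^{-cs}|\theta|)$.

Let $H_s\ge|\theta|$ be the largest value of $|\delta_k(i)|$ for $i\in U$ and $t-1\le k\le s$. Between the two runs, the logarithm of a positive sum changes by a convex combination of the changes in the logarithms of its terms. The coefficient of a term is at most the larger of its two ratios to any other fixed term. Both facts follow by interpolating the logarithms linearly.

For $i\in U$, the changes in $\log\Gamma_s$ and $\log p_s(i)$ are therefore $O(e^{-cs}H_s)$. The change in $\log(Ny_s)_i$ is a convex combination of the $\delta_s(j)$ with $j\in U$, up to $O(e^{-cs}|\theta|)$. Finally, $1/\chi_s(i)=O(e^{-cs})$ in both runs. Thus \eqref{yrec} gives
\begin{equation}\label{fib}
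\delta_{s+1}(i)=\delta_{s-1}(i)-\sum_{j\in U}\pi_{sij}\,\delta_s(j)+O(e^{-cs}H_s)\qquad(i\in U),
\end{equation}
where $\pi_{sij}\ge0$ and $\sum_j\pi_{sij}=1$.

\emph{(3) Growth.} Let $F_k$ be the Fibonacci numbers, with $F_0=0$, and let $\varphi$ be the golden ratio. Without the error terms, and with $\delta_t=0$, the solution of \eqref{fib} is $(-1)^{k+1}F_k\theta$ at time $t+k$, whatever the coefficients $\pi_{sij}$.

We have $H_{s+1}\le H_{s-1}+(1+O(e^{-cs}))H_s$, so $H_{t+k}=O(\varphi^k|\theta|)$. An error made at time $s$ is amplified by a factor $O(\varphi^{t+k-s})$ at time $t+k$. Summing these errors,
\[
\delta_{t+k}(i)=(-1)^{k+1}F_k\,\theta+O(e^{-ct}\varphi^k|\theta|)\qquad(i\in U),
\]
with a constant independent of $t$, $k$ and the two runs. For large $t$, this contradicts \eqref{quad} as $k\to\infty$, unless $\theta=0$. So $S_t$ meets each line of direction $\one_{K'}$ in a countable set, and it is null.
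\end{proof}

\begin{remark}
No maximal biclique can be excluded from Theorem~\ref{th:max}. If $(K,L)$ is nonempty and maximal, then $(\one_K,\one_L)$ is a fixed point of \eqref{alg} with positive denominators. By continuity and Lemma~\ref{lock}, all nearby positive starts converge to $(K,L)$. The bicliques reached with positive probability are thus exactly the nonempty maximal ones.
\end{remark}

\section{Conclusion}

On proper graphs, the biclique finding algorithm of \cite{GG08} always converges, and its limit is almost surely a nonempty maximal biclique. For fixed parameters and a random start, the expected number of iterations needed to reach a nonempty biclique is polynomial in the number of vertices. It can be as large as $\nu^{1/2-o(1)}$, and no choice of the penalties reduces the worst case below $\nu^{1/3-o(1)}$.

Two questions remain. The exponent in Theorem~\ref{th:up} is large and depends on the parameters, and we do not know whether $1/2$ is the true value. Also, that theorem bounds the time to the first nonempty biclique, which may still grow afterwards. We have no bound on the time at which the iterations make it maximal.

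\begin{thebibliography}{99}
\bibitem{BGP} J.P. Bailey, G. Gidel and G. Piliouras, Finite regret and cycles with fixed step-size via alternating gradient descent-ascent, COLT, 2020.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{Du} S.S. Du, C. Jin, J.D. Lee, M.I. Jordan, B. P\'oczos and A. Singh, Gradient descent can take exponential time to escape saddle points, NIPS, 2017.
\bibitem{EG} Y. Emine and B. Ghaddar, Exact penalties for maximum-edge bicliques in bipartite graphs, arXiv:2611.07239, 2026.
\bibitem{GG08} N. Gillis and F. Glineur, Nonnegative factorization and the maximum edge biclique problem, arXiv:0810.4225, 2008.
\bibitem{GG14} N. Gillis and F. Glineur, A continuous characterization of the maximum-edge biclique problem, \emph{J. Global Optim.} 58, 2014.
\bibitem{KPT} R. Kleinberg, G. Piliouras and \'E. Tardos, Multiplicative updates outperform generic no-regret learning in congestion games, STOC, 2009.
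\bibitem{LS} D.D. Lee and H.S. Seung, Algorithms for non-negative matrix factorization, \emph{Advances in Neural Information Processing Systems} 13, 2001.
\bibitem{Li} G. Li, Y. Wei, Y. Chi and Y. Chen, Softmax policy gradient methods can take exponential time to converge, arXiv:2102.11270, 2021.
\bibitem{MPP} R. Mehta, I. Panageas and G. Piliouras, Natural selection as an inhibitor of genetic diversity, ITCS, 2015.
\bibitem{Pal} R.E.A.C. Paley, On orthogonal matrices, \emph{J. Math. and Physics} 12, 1933.
\bibitem{Peet} R. Peeters, The maximum edge biclique problem is NP-complete, \emph{Discrete Appl. Math.} 131, 2003.
\bibitem{TH} N. Takahashi and R. Hibi, Global convergence of modified multiplicative updates for nonnegative matrix factorization, \emph{Comput. Optim. Appl.} 57, 2014.
\end{thebibliography}

\end{document}
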